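# Towards Optimal Pilots for Comparing Optimizers: A Sharp Exponent for Preconditioned SGD on Linear and Softmax Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers are compared in small pilot experiments and then deployed at a much larger data budget $D$. The gap is usually bridged by assuming a scaling law. We determine how much data the comparison requires when no functional form is assumed. We study one-pass SGD with fixed preconditioners and annealed, small step sizes, on well-specified linear and softmax models with light-tailed features. The spectrum obeys one-sided power-law bounds with data exponent $\beta\le 1/2$. In this setting the optimal pilot size is $D^{\pi(\beta)+o(1)}$, where $\pi(\beta)=\max\{1-\beta,(1+\beta)/2\}$. We show that 1) above this size, a forecaster that is told no exponents predicts the loss differences between full runs to $o(D^{-\beta})$, with polynomially fewer gradient computations than one run. Conversely, 2) below this size, no procedure picks the better of two tuned optimizers more reliably than a coin flip in the worst case, even when their excess losses differ by a large constant factor. The exponent is smallest at $\beta=1/3$, where it equals $2/3$.

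## 1 Introduction

The optimizer for a large training run has to be chosen beforehand, from smaller experiments. Scaling laws (Kaplan et al., 2020; Hoffmann et al., 2022) are the standard way to transfer such experiments across scales. Volkova et al. (2026) showed that separate laws for each optimizer are too ill-conditioned for this purpose. They proposed the shared form

$$L=\frac{A}{(\rho_N N)^{\alpha_N}}+\frac{B}{(\rho_D D)^{\beta}}+E, \tag{1}$$

in which only $\rho_N$ and $\rho_D$ depend on the optimizer. In their measurements $\rho_N$ is close to one, so the comparison rests on the data efficiency $\rho_D$. They also caution that the fitted factors describe only the range on which they were fitted.

This leaves open the question that motivates the fit. *How large must a pilot be to determine which optimizer will be better after $D$ examples, and by how much?* Two tuned optimizers differ by an amount of order $D^{-\beta}$, far below the excess loss of a tuned pilot run. Moreover, the difference arises in directions that the pilot is too small to learn.

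**Contribution.** We answer this question for SGD with fixed preconditioners, under the assumptions of Section 3. For $0<\beta\le1/2$, the optimal pilot has size

$$D^{\pi(\beta)+o(1)},\qquad \pi(\beta)=\max\Big\{1-\beta,\ \frac{1+\beta}{2}\Big\}. \tag{2}$$

For orientation, the exponents fitted by Volkova et al. lie between $0.24$ and $0.38$. On that range $\pi(\beta)$ lies between $2/3$ and $0.76$.

In summary, we prove the following.

- **A forecaster.** Algorithm 1 attains (2) for squared loss and for cross-entropy. The features need not be Gaussian, the preconditioners need not commute with the Hessian, and the bounds do not depend on the number of parameters.
- **A matching lower bound.** Below (2), two tuned optimizers cannot be ranked, whatever is computed from the pilot. This holds for both losses, already with Gaussian features and two classes.
- **Measurement of $\rho_D$ at the target scale.** If (1) holds near the budget $D$, the pilot identifies $\beta$ and $\rho_D$ there. The law may fail at every scale that the pilot could train at.
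- **A saving in computation.** The forecast takes polynomially fewer per-example operations than one full run.

## 2 Background and Related Work

**Optimizer comparison.** Wen et al. (2025) report optimizer speedups that shrink with scale. Lourie et al. (2026) observe that extrapolated comparisons are eventually dominated by unreliable estimates of the irreducible loss. Our forecast avoids this quantity, because it enters only through an offset common to all optimizers. Li and Maddison (2026) predict large-model losses with a noisy quadratic system.

**Extrapolating curves.** Brown and Grabovsky (2024) determine how quickly accuracy is lost when a completely monotone function is extrapolated. *How Much Is Left to Learn?* (2027) proves such an instability for the bias curve of ridge regression. These results take a curve as the observation. We take the pilot examples as the observation and allow any use of them.

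**Estimating before learning.** Explained variance can be estimated from fewer examples than the predictor itself (Dicker, 2014; Verzelen and Gassiat, 2018). The closest work is that of Kong and Valiant (2018). They treat unknown covariance, including a logistic model with Gaussian features, and prove regression lower bounds by moment matching. Their target is the error of the best predictor, to a fixed additive accuracy. Ours is the loss of a given optimizer, to an accuracy below its own vanishing excess loss.

**Ideas we use.** The branch $(1+\beta)/2$ reflects the classical gap between nonparametric testing and estimation, and its lower bound uses the second-moment method of Ingster (1993). The other branch uses moment matching, as Kong and Valiant do; we prove the version that we need. Multiplying the errors of two independent undersmoothed fits is the double cross-fitting of Newey and Robins (2018). Bias–variance descriptions of SGD are standard for least squares (Dieuleveut and Bach, 2016; Lin et al., 2024). To reach cross-entropy we combine linearization (Polyak and Juditsky, 1992) with the argument of Shamir and Zhang (2013). Our conversion of Gaussian labels into logistic ones is in the spirit of Lou et al. (2025).

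## 3 Problem Setup

**Models.** An example is a pair $(X,y)$ with $X\in\mathbb R^{V\times N}$ and $y\in\mathbb R^V$. Its loss is $\ell(\theta)=\Psi(X\theta)-\langle y,X\theta\rangle$. We consider two cases.

- *Squared loss.* Here $V=1$, $\Psi(u)=u^2/2$ and $y=X\theta^*+\xi$. Given $X$, the noise has mean zero, variance one and fourth moment at most a constant $\Lambda$.
- *Cross-entropy.* Here $\Psi(u)=\log(1+\sum_v e^{u_v})$. The label $y\in\{0,e_1,\dots,e_V\}$ is drawn from the softmax with logits $(0,X\theta^*)$.

In both cases $\xi=y-\nabla\Psi(X\theta^*)$ has conditional mean zero and conditional covariance $\nabla^2\Psi(X\theta^*)$. Write $L=\mathbb E\ell$, $\mathcal E(\theta)=L(\theta)-L(\theta^*)$, $H=\nabla^2L(\theta^*)\succ0$ and $\|\theta\|_H^2=\langle\theta,H\theta\rangle$. The Euclidean norm is $|\cdot|$.

**Data.** We assume light tails in every direction:

$$\big\|\,|X\theta|\,\big\|_{L^p}\le(\Lambda p)^{\Lambda}\,\|\theta\|_H\qquad\text{for all }\theta\text{ and }p\ge2. \tag{3}$$

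The coordinates of $X$ need not be independent.

**Optimizers.** An optimizer is a fixed, known matrix $P\succ0$. Examples are the identity, layerwise learning rates, and a frozen Adam, Shampoo or SOAP preconditioner. Let $(\lambda_i,u_i)$ be the eigenpairs of $H^{1/2}PH^{1/2}$, in nonincreasing order. The weighted spectral measure is $\sigma=\sum_i\langle u_i,H^{1/2}\theta^*\rangle^2\delta_{\lambda_i}$.

**Definition 3.1 (Admissible optimizer).** Let $0<\beta\le1/2$. An optimizer is admissible if

$$\lambda_i\le\Lambda i^{-\alpha},\qquad \sigma((0,u])\le\Lambda u^{\omega}\ \text{ for all }u>0,\qquad \alpha\omega=\frac{\beta}{1-\beta}, \tag{4}$$

where

$$1<\alpha<\frac1{1-\beta}\ \ \text{(squared loss)},\qquad 1<\alpha<\frac{1-\beta/2}{1-\beta}\ \ \text{(cross-entropy)}. \tag{5}$$

Condition (4) is a one-sided version of the spectral conditions of Volkova et al. It does not force the loss to follow a power law. Different optimizers share $\beta$ but may have different $(\alpha,\omega)$. Note that $\alpha<2$ and $\beta<\omega<1$.

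**Training setup.** A *run* with budget $D$ starts from $\theta_0=0$ and uses a fresh example at each step:

$$\theta_{k+1}=\theta_k-t\,\eta_k\,P\,\nabla\ell(\theta_k;X_k,y_k),\qquad 0\le k<D. \tag{6}$$

The schedule satisfies

$$\eta_k\ge0,\qquad \sum_k\eta_k=1,\qquad \eta_k\le\frac{\Lambda\sqrt{s_k}}{D},\quad\text{where } s_k=\sum_{l\ge k}\eta_l. \tag{7}$$

This covers linear decay, cosine decay, and warmup–stable–decay with a linear final phase of fixed relative length.

The total step size $t$ lies within constant factors of $T=D^{\alpha(1-\beta)}$. This is the tuned scale, at which the bias bound $t^{-\omega}$ and the variance bound $t^{1/\alpha}/D$ are both of order $D^{-\beta}$. The upper limits in (5) say that the mean step $t/D$ is polynomially small. For cross-entropy, they say that its square is polynomially smaller than $D^{-\beta}$.

**Conventions.** All limits are taken as $D\to\infty$, with $V,\Lambda,\alpha,\beta$ fixed. The distribution, the dimension $N$ and the preconditioners may change with $D$, so our statements are uniform over them.

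The *coordinates of a run* are obtained by replacing $X$ with $X(tP)^{1/2}$ and $\theta$ with $(tP)^{-1/2}\theta$. In these coordinates the run is plain SGD with steps $\eta_k$, and the Hessian at $\theta^*$ is $M=(tP)^{1/2}H(tP)^{1/2}$.

## 4 The Direct Approach: Extrapolating Pilot Loss Curves

The usual procedure tunes each optimizer at smaller budgets, records the losses and extrapolates. To leading order, these losses do not determine the ranking at the target budget.

**Proposition 4.1.** Consider squared loss and fix $R>1$. There are two optimizers and two sequences of problems, on which both are admissible, with the following properties. At budget $D$, with probability tending to one, their best excess losses over a learning-rate sweep differ by a factor of at least $R$, in opposite directions on the two problems. At any budget $D'=o(D)$ with $D'\to\infty$, each run has the same excess loss on both problems up to $o_P(D'^{-\beta})$.

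**Discussion.** A tuned small run stops before it reaches the directions that decide the comparison, since fitting them would add more noise than signal. An informative pilot has to fit those directions anyway, and then remove the noise from the *measurement*.

## 5 Method: A Split-Pilot Forecast

### 5.1 Forecast and Fitting Procedure

We train on two disjoint parts of the pilot, using the total step size of the *full* run. Both fits overfit heavily. Their noise is independent, however, so the inner product of their errors isolates the bias of the full run. The variance of the full run is computed from the curvature through the function

$$v(x)=\sum_k\eta_k^2\,x^2e^{-2s_kx}. \tag{8}$$

**Algorithm 1: Split-pilot forecast**

*Input:* four independent blocks of $n$ examples, numbered $0$ to $3$, and a list of runs.

1. For cross-entropy, make one SGD pass over block $0$ from zero, with any one of the preconditioners and constant step $\sqrt D/n$. Let the anchor $\bar\theta$ be the average of the first $n$ iterates. For squared loss, set $\bar\theta=0$.
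2. For $j=1,2,3$, let $Q_j$ be the second-order Taylor expansion at $\bar\theta$ of the mean loss on block $j$.
3. For each run, pass to its coordinates and put $M_j=\nabla^2Q_j$. For $j=1,2$, let $\theta^{(j)}$ be the gradient flow of $Q_j$ at time one, started from zero.
4. For each run, return

$$F=2\,Q_3\Big(\frac{\theta^{(1)}+\theta^{(2)}}2\Big)-\frac{Q_3(\theta^{(1)})+Q_3(\theta^{(2)})}2+\frac12\operatorname{tr}v(M_1). \tag{9}$$

The algorithm uses none of $\alpha,\beta,\omega,\Lambda$. We analyze it under the conditions

$$n\le D,\qquad n/D^{(1+\beta)/2}\to\infty,\qquad n\ge D^{1-\beta+\delta}\ \text{ for some fixed }\delta>0. \tag{10}$$

**Discussion.** The full run fits at most about $d=D^{1-\beta}$ directions, and its excess loss is at most of order $d/D$. Each pilot fit has squared error of order $d/n$, but the inner product of the two errors fluctuates only by $\sqrt d/n$. This gives the requirement $n\gg D/\sqrt d$. Resolving the curvature in those directions also requires $n\gg d$. The two requirements meet at $d=D^{2/3}$.

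### 5.2 Computational Form of the Forecast

We count products of one example's matrix $X$ or $X^\top$ with a vector, in the coordinates of the run. A full run uses $2D$ of them.

**Proposition 5.1.** Under (10), the forecast can be computed up to $o_P(D^{-\beta})$ with $(n+T)\,(\log D)^{O(1)}$ such products, with probability tending to one.

By (5), $T$ is polynomially smaller than $D$. If $\alpha(1-\beta)\le(1+\beta)/2$, the cost has the same exponent as the optimal pilot size. It is then optimal as well, among methods that access examples through such products.

## 6 Theoretical Analysis

All statements assume the setup of Section 3, with admissible optimizers. Proofs are deferred to Appendix A.

**Loss of the full run.** We first identify the quantity to be estimated. For cross-entropy the iterates start in a region where the loss is far from quadratic, but this leaves no trace at leading order.

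**Theorem 6.1 (Loss decomposition).** In the coordinates of a run,

$$\mathcal E(\theta_D)=\mathcal R+o_P(D^{-\beta}),\qquad \mathcal R=\tfrac12\|e^{-M}\theta^*\|_M^2+\tfrac12\operatorname{tr}v(M)=O(D^{-\beta}). \tag{11}$$

**The optimal pilot.** The next two theorems are our main result. Together they establish (2).

**Theorem 6.2 (Sufficient pilot).** Assume (10), and consider a fixed number of runs with budgets in $[D,\Lambda D]$. There is a random variable $Z$, the same for all runs, such that the forecast and the final iterate of each run satisfy

$$F=L(\theta_{\rm final})+Z+o_P(D^{-\beta}).$$

**Theorem 6.3 (Necessary pilot).** Fix either loss with $V=1$, exponents as in Definition 3.1, a schedule satisfying (7), and $R>1$. There are constants $\kappa$, $i_0$ and $\Lambda$ for which the following holds.

Compare $P=I$ with a suitable known diagonal $P$ whose entries are $1$ and $\kappa^2$. Tune each over $t\in\{2^iT:|i|\le i_1\}$, for any fixed $i_1\ge i_0$. Suppose that

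$$n\le D^{\pi(\beta)}/\log^2D.$$

Then every rule that sees $n$ examples fails on some problem with Gaussian features for which (3) holds and both optimizers are admissible. On that problem, with probability at least $1/2-o(1)$, it selects an optimizer whose best excess loss is at least $R$ times that of the other.

For squared loss and $\beta\ge1/3$, the same conclusion holds whenever $n=o(D^{(1+\beta)/2})$.

Thus, for squared loss and $\beta>1/3$, the threshold is exactly of order $D^{(1+\beta)/2}$.

**Optimizer-specific parametrization.** Since $Z$ cancels in differences, the data efficiency can be measured without estimating $E$.

**Corollary 6.4.** Let $L_*(D')$ and $L_o(D')$ be the best losses of a reference optimizer and another optimizer over fixed finite sweeps. Suppose that for $D'\in\{D,2D,4D\}$ they equal $E'+BD'^{-\beta}$ and $E'+B(\rho_DD')^{-\beta}$ up to $o_P(D^{-\beta})$, with constants $B,\rho_D>0$. Then, under (10), Algorithm 1 yields consistent estimates of $\beta$ and $\rho_D$.

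*Proof.* In probability,

$$\frac{L_*(D)-L_*(2D)}{L_*(2D)-L_*(4D)}\to2^\beta,\qquad \frac{L_*(D)-L_o(D)}{L_*(D)-L_*(2D)}\to\frac{1-\rho_D^{-\beta}}{1-2^{-\beta}}.$$

By Theorem 6.2, the limits are unchanged when each loss is replaced by the smallest forecast in its sweep. ∎

## 7 Conclusion

We asked how large a pilot must be for an optimizer comparison to hold at the target budget. For preconditioned SGD under the assumptions of Section 3, the answer is $D^{\pi(\beta)+o(1)}$ examples. A polynomial saving is available without assuming the form of the scaling law, and a larger polynomial saving requires further assumptions.

Our analysis covers fixed preconditioners, batch size one and well-specified convex models. It does not cover momentum, preconditioners that adapt during the run, or feature learning. The pilot uses the full-size model, so the results concern $\rho_D$ and not $\rho_N$.

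## Appendix A. Deferred Proofs

### A.1 Preliminaries

We work in the coordinates of a run and write

$$\varepsilon=D^{-\beta},\qquad d=D^{1-\beta},\qquad \gamma=t/D,\qquad G=(I+M)^{1/2}.$$

The eigenvalues of $M$ are $\mu_i=t\lambda_i$. Positive constants $c,C$ may change between lines.

**Spectral bounds.** Since $1<\alpha<2$,

$$\operatorname{tr}M\le Ct,\qquad \sum_i\min(\mu_i,\sqrt{\mu_i})\le Cd. \tag{12}$$

Since $\omega<1$, integration by parts in (4) gives, for all $s>0$,

$$\langle\theta^*,Me^{-sM}\theta^*\rangle\le\int\frac{d\sigma(\lambda)}{1+st\lambda}=\min_z\Big\{\|z-\theta^*\|_M^2+\frac{|z|^2}s\Big\}\le C(st)^{-\omega}\le C\varepsilon s^{-\omega}. \tag{13}$$

Conversely, the integral is at least $\frac12\sigma((0,1/(st)])$. The variational formula and the min-max principle therefore show that (4) is preserved, up to the value of $\Lambda$, when $H$ or $P$ changes by bounded factors in the semidefinite order.

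**Moments and Taylor bounds.** By (3) and Minkowski's inequality, every deterministic matrix $U$ satisfies

$$\big\|\,\|XU\|_F\big\|_{L^p}^2\le(\Lambda p)^{2\Lambda}\operatorname{tr}(U^\top MU). \tag{14}$$

The second and third derivatives of $\Psi$ are bounded. With $\Delta=\theta-\theta^*$, this gives

$$\mathcal E(\theta)\le C\|\Delta\|_M^2,\qquad \big|\mathcal E(\theta)-\tfrac12\|\Delta\|_M^2\big|\le C\|\Delta\|_M^3,\qquad \mathcal E(\theta)\ge c\min(\|\Delta\|_M,\|\Delta\|_M^2). \tag{15}$$

The last bound follows from the second by convexity along rays.

**The variance function.** Let $\bar v(x)=\sum_k\eta_k^2x^2e^{-s_kx}$. For nonincreasing $f$ we have $\sum_k\eta_kf(s_k)\le\int_0^1f$. Combine this with (7) and the bound $\sqrt s\,e^{-sx}\le\min(1,x^{-1/2})e^{-sx/2}$ for $s\le1$. The result is

$$v(x)+|xv'(x)|\le C\bar v(x)\le\frac CD\min(x^2,\sqrt x),\qquad v(x)\ge\frac{x^2e^{-2x}}D. \tag{16}$$

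The lower bound uses $\sum_k\eta_k^2\ge1/D$. In particular $\mathcal R=O(\varepsilon)$. Because $\beta\le1/2$, we also have $\|\bar v(M)\|\le C\sqrt t/D=o(\varepsilon)$.

**Lemma A.1.** Let $M,M'\succeq0$ have norms $O(D)$, let $G=(I+M)^{1/2}$, and suppose that $G^2\preceq C(I+M')$. Then $\|Gf(M')G\|\le C\sup_x(1+x)|f(x)|$, where the supremum is over the spectrum of $M'$. Moreover,

$$\|(e^{-M'}-e^{-M})\theta^*\|_M\le C\int_0^1\frac{|G^{-1}(M'-M)e^{-sM}\theta^*|}{1-s+1/D}\,ds.$$

*Proof.* The first claim follows from $\|G(I+M')^{-1/2}\|^2\le C$. For the second, apply it with $f(x)=e^{-(1-s)x}$ in the identity $e^{-M'}-e^{-M}=-\int_0^1e^{-(1-s)M'}(M'-M)e^{-sM}ds$. ∎

### A.2 Proof of Theorem 6.1

**An a priori bound.** Let $e_k=\mathbb E\,\mathcal E(\theta_k)$. We claim that, for $k<D$,

$$e_k\le C\min\Big\{1,\ \frac{\varepsilon}{1-s_k+1/D}+\gamma\log D\Big\}. \tag{17}$$

By (14), all stochastic gradients have second moment at most $g^2=Ct(1+\max_le_l)$, which is finite. Fix $k$ and replace $\eta_k$ by $\bar\eta=\Lambda/D$; this does not affect $\theta_k$. For any $z$ determined before step $l$, convexity gives

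$$\eta_l\,\mathbb E[L(\theta_l)-L(z)]\le\tfrac12\mathbb E|\theta_l-z|^2-\tfrac12\mathbb E|\theta_{l+1}-z|^2+\tfrac12\eta_l^2g^2. \tag{18}$$

Put $w_j=\sum_{l=j}^k\eta_l$ and $a_j=w_j^{-1}\sum_{l=j}^k\eta_le_l$. Summing (18) with $z=\theta_j$ gives $a_j-e_j\le\bar\eta g^2/2$. Since $w_{j+1}\ge w_j/2$,

$$a_{j+1}-a_j=\frac{\eta_j(a_j-e_j)}{w_{j+1}}\le\bar\eta g^2\log\frac{w_j}{w_{j+1}}.$$

Now $a_k=e_k$, and summing (18) with a fixed $z$ bounds $a_0$. Hence

$$e_k\le\mathcal E(z)+\frac{|z|^2}{2(1-s_k+\bar\eta)}+C\gamma\,(1+\max_le_l)\log D.$$

Taking $z=0$ gives $\max_le_l\le C$, because $\gamma\log D\to0$. Taking the minimizer in (13) at $s=1$ then gives (17).

**Linearization.** Write the stochastic gradient as

$$M(\theta_k-\theta^*)-X_k^\top\xi_k+r_k+\nu_k,\qquad r_k=\nabla L(\theta_k)-M(\theta_k-\theta^*).$$

Here $\nu_k$ is the vector $X_k^\top(\nabla\Psi(X_k\theta_k)-\nabla\Psi(X_k\theta^*))$ minus its conditional mean given $\theta_k$.

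For squared loss $r_k=0$. For cross-entropy, $\nabla\Psi$ is bounded, and its first-order Taylor remainder at an increment $h$ is at most $C\min(|h|,|h|^2)$. In both cases Hölder's inequality, (3) and (15) give

$$\mathbb E|M^{-1/2}r_k|\le Ce_k,\qquad \mathbb E\,\nu_k\nu_k^\top\preceq Ce_kM.$$

With $\Pi_k=\prod_{l>k}(I-\eta_lM)$, the recursion unrolls to

$$\theta_D-\theta^*=-\Pi_{-1}\theta^*+\sum_k\eta_k\Pi_kX_k^\top\xi_k-\sum_k\eta_k\Pi_kr_k-\sum_k\eta_k\Pi_k\nu_k. \tag{19}$$

Set $s_{-1}=1$. Since $\eta_l\|M\|\le C\gamma\to0$, scalar calculus gives

$$\pm(\Pi_k^2-e^{-2s_kM})\preceq C\gamma e^{-s_kM},\qquad \|M\Pi_k\|\le\frac{C}{s_k+1/D}. \tag{20}$$

Let $\Gamma_k=\eta_k^2M^2\Pi_k^2$ and $\Gamma=\sum_k\Gamma_k$. By (7), (12), (16) and (20),

$$\operatorname{tr}\Gamma=\operatorname{tr}v(M)+o(\varepsilon),\qquad \|\Gamma\|=o(\varepsilon),\qquad \max_k\operatorname{tr}\Gamma_k\le Ct/D^2=o(\varepsilon).$$

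**The two remainders.** By (17) and (20),

$$\mathbb E\Big\|\sum_k\eta_k\Pi_kr_k\Big\|_M\le C\sum_k\frac{\eta_ke_k}{s_k+1/D}\le C(\varepsilon+\gamma)\log^2D.$$

For cross-entropy this is $o(\sqrt\varepsilon)$ by (5). For squared loss the term is absent.

The last sum in (19) has martingale increments, so its expected squared $M$-norm is at most $C\sum_ke_k\operatorname{tr}\Gamma_k$. On steps with $1-s_k\ge\sqrt\varepsilon$, (17) gives $e_k=o(1)$ uniformly. On the other steps, $\operatorname{tr}\Gamma_k\le C\eta_k\varepsilon$, and the $\eta_k$ sum to $o(1)$. The total is $o(\varepsilon)$.

**The linear part.** The vectors $\zeta_k=\eta_kM^{1/2}\Pi_kX_k^\top\xi_k$ are independent and centered, with covariances $\Gamma_k$. By (14), $\mathbb E|\zeta_k|^4\le C(\operatorname{tr}\Gamma_k)^2$. Therefore

$$\operatorname{Var}\Big|\sum_k\zeta_k\Big|^2\le C\operatorname{tr}\Gamma^2+C\sum_k(\operatorname{tr}\Gamma_k)^2=o(\varepsilon^2).$$

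By (13) and (20), $\|\Pi_{-1}\theta^*\|_M^2=\|e^{-M}\theta^*\|_M^2+o(\varepsilon)$. The cross term between the first two parts of (19) is centered, with variance at most $C\varepsilon\|\Gamma\|=o(\varepsilon^2)$. Thus $\|\theta_D-\theta^*\|_M^2=2\mathcal R+o_P(\varepsilon)$, and (15) completes the proof. ∎

### A.3 Proof of Theorem 6.2

We show that $F=Q_3(\theta^*)+\mathcal R+o_P(\varepsilon)$. By Theorem 6.1, this proves the claim with $Z=Q_3(\theta^*)-L(\theta^*)$, which does not depend on the run. Budgets in $[D,\Lambda D]$ change only the constants.

**The anchor.** For cross-entropy, sum (18) over the anchor pass, whose total step size is $\sqrt D$. The residuals are bounded, so we may take $g^2=C\sqrt D$. By (13) and convexity,

$$\mathbb E\,\mathcal E(\bar\theta)\le C\big(D^{-\omega/2}+\sqrt D/n\big)=o(\sqrt\varepsilon),$$

where we used $\omega>\beta$ and (10). By (15), we may condition on an anchor for which $r=\|\bar\theta-\theta^*\|_M$ satisfies $r^2=o(\sqrt\varepsilon)$. For squared loss the Taylor expansion is exact, and all bounds below hold with $r=0$.

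Define

$$W=\nabla^2\Psi(X\bar\theta),\qquad m=\nabla\Psi(X\theta^*)-\nabla\Psi(X\bar\theta)-WX(\theta^*-\bar\theta).$$

Then $\|m\|_{L^p}\le C_pr^2$, and

$$Q_j(\theta^*+a)=Q_j(\theta^*)-\langle g_j,a\rangle+\tfrac12\langle a,M_ja\rangle,$$

where $M_j$ and $g_j$ are the averages of $X^\top WX$ and $X^\top(\xi+m)$ over block $j$. Their means $\bar M$ and $\bar g$ satisfy

$$|\langle a,(\bar M-M)a'\rangle|\le Cr\|a\|_M\|a'\|_M,\qquad |\langle\bar g,a\rangle|\le Cr^2\|a\|_M. \tag{21}$$

**Empirical curvature.** We use Rudelson's inequality in the form of Vershynin (2012, Theorem 5.48). For $n\ge2$ i.i.d. vectors $z_i$ in any dimension, with second moment $S$,

$$\mathbb E\Big\|\frac1n\sum_iz_iz_i^\top-S\Big\|\le C\big(\sqrt{\|S\|\,\vartheta}+\vartheta\big),\qquad \vartheta=\frac{\log n}{n}\,\mathbb E\max_i|z_i|^2.$$

Apply it to each of the $V$ rows of $W^{1/2}XG^{-1}$. Here $\|S\|\le C$. Taking $p$ of order $\log n$ in (14) gives $\vartheta\le(d/n)(\log D)^{C}$. With (10) and (21),

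$$\iota_j:=\|G^{-1}(M_j-M)G^{-1}\|=o_P(1). \tag{22}$$

The same holds for $M_j^*$, the block average of $X^\top\nabla^2\Psi(X\theta^*)X$. We work on the event that these quantities are at most $1/4$ for $j=1,2$. This event depends only on the features, and on it Lemma A.1 applies with $M'=M_j$.

**The two fits.** Let $\varphi(x)=(1-e^{-x})/x$ and $b=-e^{-M}\theta^*$. Solving the flow gives

$$a_j:=\theta^{(j)}-\theta^*=b+\rho_j+\zeta_j,$$

where, with sums over block $j$,

$$\zeta_j=\varphi(M_j)\,\frac1n\sum X^\top\xi,\qquad \rho_j=(e^{-M}-e^{-M_j})\theta^*+\varphi(M_j)\,\frac1n\sum X^\top m.$$

For a fixed vector $u$, a variance computation with (14) and (21) yields

$$\mathbb E|G^{-1}(M_j-M)u|\le C\big(\sqrt{d/n}+r\big)\|u\|_M,\qquad \mathbb E\Big|G^{-1}\frac1n\sum X^\top m\Big|\le Cr^2.$$

By (13), $\|e^{-sM}\theta^*\|_M\le C\sqrt\varepsilon\,s^{-\omega/2}$. Also $(1+x)\varphi(x)\le2$. Lemma A.1 therefore gives

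$$\|\rho_j\|_M=O_P\big((\sqrt{d/n}+r)\sqrt\varepsilon\log D+r^2\big)=o_P(\sqrt\varepsilon). \tag{23}$$

Given the features, $G\zeta_j$ is centered with covariance

$$\frac1n\,\big(G\varphi(M_j)G\big)\big(G^{-1}M_j^*G^{-1}\big)\big(G\varphi(M_j)G\big).$$

This matrix has norm at most $C/n$ and trace $O_P(d/n)$. Since $\varepsilon\le d/n$, it follows that

$$\|a_j\|_M=O_P(\sqrt{d/n}),\qquad \langle w,\zeta_j\rangle=O_P\big(|G^{-1}w|/\sqrt n\big). \tag{24}$$

The second bound holds for any $w$ that is independent of the labels of block $j$ given the features.

**The bias estimate.** The part of (9) that involves $Q_3$ equals

$$Q_3(\theta^*)-\tfrac12\langle g_3,a_1+a_2\rangle+\tfrac12\langle a_1,M_3a_2\rangle.$$

Block $3$ is independent of $a_1$ and $a_2$. By (3), replacing $(g_3,M_3)$ with $(\bar g,\bar M)$ costs

$$O_P\big((\|a_1\|_M+\|a_2\|_M+\|a_1\|_M\|a_2\|_M)/\sqrt n\big)=O_P(\sqrt d/n).$$

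By (21), (23) and (24), $\langle\bar g,a_j\rangle=O_P(r^2\sqrt\varepsilon+r^2/\sqrt n)=o_P(\varepsilon)+O_P(\sqrt d/n)$. The same bounds give

$$\begin{aligned}\langle a_1,\bar Ma_2\rangle&=\langle b+\rho_1,\bar M(b+\rho_2)\rangle+\langle\zeta_1,\bar Ma_2\rangle+\langle\bar M(b+\rho_1),\zeta_2\rangle\\&=\|b\|_M^2+o_P(\varepsilon)+O_P(\sqrt d/n).\end{aligned}$$

Finally, $\sqrt d/n=\varepsilon D^{(1+\beta)/2}/n=o(\varepsilon)$.

**The variance estimate.** By (22) and the min-max principle, the eigenvalues $\hat\mu_i$ of $M_1$ satisfy $|\hat\mu_i-\mu_i|\le\iota_1(1+\mu_i)$. Hence (16) gives

$$|v(\hat\mu_i)-v(\mu_i)|\le\frac{C\iota_1}D\times\begin{cases}\sqrt{\mu_i},&\mu_i\ge1,\\ \mu_i+\hat\mu_i,&\mu_i<1.\end{cases}$$

In the second case $\hat\mu_i\le2$. These $\hat\mu_i$ sum to at most $3\operatorname{tr}M_1(I+M_1)^{-1}\le6\operatorname{tr}M_1G^{-2}=O_P(d)$. With (12), we obtain $\operatorname{tr}v(M_1)-\operatorname{tr}v(M)=o_P(d/D)=o_P(\varepsilon)$. ∎

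### A.4 Proof of Proposition 5.1

We use two published results.

- For each $k\ge1$ there is a polynomial $p_k$ of degree at most $k$ with $\sup_{x\ge0}|e^{-x}-p_k((1+x/k)^{-1})|\le Ck2^{-k}$ (Saff et al., 1975; see Orecchia et al., 2012, for this form and its algorithmic use).
- Consider an average of $n$ convex $K$-smooth functions that is $1$-strongly convex. SVRG reduces its expected suboptimality by a factor $\delta'$ with $O((n+K)\log(1/\delta'))$ component gradients (Johnson and Zhang, 2013).

By (14), $\max_i\|X_i\|^2\le T(\log D)^C$ with probability tending to one. A polynomial of degree $k$ that is bounded on $[0,1]$ has coefficients of size at most $C^k$. Taking $k=O(\log D)$, we can thus apply $e^{-sM_j}$ to a vector, for any $0\le s\le2$, to inverse-polynomial accuracy at cost $(n+T)(\log D)^C$.

The fits are $\theta^{(j)}=-\varphi(M_j)\nabla Q_j(0)$, and $\varphi(x)=\prod_{l\ge1}\frac12(1+e^{-x/2^l})$. Truncating the product after $O(\log D)$ factors computes them to inverse-polynomial accuracy.

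For the trace, draw one standard Gaussian vector $z$. The statistic

$$\langle z,v(M_1)z\rangle=\sum_k\eta_k^2\,|e^{-s_kM_1}M_1z|^2$$

is unbiased, with conditional variance $2\operatorname{tr}v(M_1)^2=o_P(\varepsilon^2)$. Round each $s_k$ up to the grid $D^{-2}(1+1/\log D)^l$, $l\ge0$. This changes $v$ by at most $C\bar v/\log D$ on the spectrum of $M_1$, and leaves $O(\log^2D)$ distinct exponentials.

The vectors $M_1z$ and $\nabla Q_j(0)$ and the matrices $M_j$ have polynomially bounded norms with probability tending to one. Inverse-polynomial accuracy therefore suffices. The remaining steps cost $O(n)$. ∎

### A.5 Proofs of Theorem 6.3 and Proposition 4.1

We hide a weak feature in one of two layers. Its location decides which optimizer wins, and the pilot cannot distinguish it from label noise.

**Lemma A.2 (Moment matching).** Let $x_j\in[0,1]$ be finitely many nodes, and let $k\le n$. Let $p^0,p^1$ be nonnegative weights with $\sum_j|p^1_j-p^0_j|\le1$ and $\sum_j(p^1_j-p^0_j)x_j^l=0$ for $0\le l<k$. Take independent standard Gaussian vectors $g_i,z_j,z_j',\xi\in\mathbb R^n$, and set

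$$K=\sum_{i=1}^hg_ig_i^\top+\sum_jx_j\big(z_jz_j^\top+z_j'z_j'^\top\big),\qquad y^a=\sum_j\sqrt{p_j^a}\,z_j+\tau\xi.$$

If $h=C_1n$ for a large absolute integer $C_1$, then the laws of $(K,y^0)$ and $(K,y^1)$ are within $C\tau^{-2}n^{5/2}e^{-k}$ in total variation.

*Proof.* Put $\Delta=p^1-p^0$ and $p^a=p^0+a\Delta$ for $a\in[0,1]$. For a real symmetric matrix $\Xi$ and $b\in\mathbb R^n$, let

$$\Phi_a=\mathbb E\exp\big(\tfrac{\mathrm i}2\operatorname{tr}\Xi K+\mathrm i\,b^\top y^a\big),\qquad S(x)=(I-\mathrm ix\Xi)^{-1}.$$

The vector $z_j$ contributes to $\Phi_a$ the factor $\det(I-\mathrm ix_j\Xi)^{-1/2}\exp(-\frac12p^a_j\,b^\top S(x_j)b)$. With $Y=S(1)-I$, the resolvent identity reads $S(x)=S(1)+(x-1)YS(x)$. Iterate it $k$ times. The terms that are polynomials in $x$ of degree below $k$ cancel against $\Delta$, leaving

$$\partial_a\Phi_a=-\tfrac12\Phi_a\sum_j\Delta_j(x_j-1)^k\,b^\top Y^kS(x_j)b.$$

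Inserting $g_ig_i^\top-I$, $z_j'z_j'^\top$ or $\xi\xi^\top-I$ into the expectation that defines $\Phi_a$ multiplies it by $Y$, $S(x_j)$ or $-\tau^2bb^\top$, respectively. Let $U$ be the average of $(g_{i_1}g_{i_1}^\top-I)\cdots(g_{i_k}g_{i_k}^\top-I)$ over ordered tuples of distinct indices. By independence, $\partial_a\Phi_a$ is obtained by inserting the real random variable

$$\Omega=\frac1{2\tau^2}\sum_j\Delta_j(x_j-1)^k\operatorname{tr}\big[(\xi\xi^\top-I)\,U\,z_j'z_j'^\top\big].$$

By uniqueness of Fourier transforms, the difference of the two laws is the signed measure $\int_0^1\mathbb E[\Omega\,\mathbf 1\{(K,y^a)\in\cdot\}]\,da$. Its total mass is at most $\mathbb E|\Omega|\le C\tau^{-2}n^2\,\mathbb E\|U\|_F$.

In $\mathbb E\|U\|_F^2$, only pairs of tuples with the same index set contribute. Each matrix $g_ig_i^\top-I$ then appears exactly twice, so only its covariance matters. This is also the covariance of $\mathsf G=(\mathsf A+\mathsf A^\top)/\sqrt2$, where $\mathsf A$ has independent standard Gaussian entries. The $k!$ relative orderings of two tuples give distinct Wick pairings of $\mathbb E\operatorname{tr}\mathsf G^{2k}$, and every pairing is nonnegative. Thus

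$$\mathbb E\|U\|_F^2\le\frac{\mathbb E\operatorname{tr}\mathsf G^{2k}}{(h-k)^k}\le\frac{n(Cn)^k}{(h-k)^k}\le ne^{-2k}.$$

The middle step uses $k\le n$ and the standard bound $\mathbb P(\|\mathsf A\|>2\sqrt n+u)\le e^{-u^2/2}$. ∎

**Lemma A.3 (From Gaussian to logistic labels).** Let $\phi(u)=1/(1+e^{-u})$, $J=\lceil\log D\rceil$ and $\tau^2=c_0/J$, where $c_0$ is a small absolute constant. There is a function $\psi:\mathbb R\to[0,1]$ with $\sup_u|\mathbb E\psi(u+\tau\xi)-\phi(u)|\le CD^{-2}$ for $\xi\sim\mathcal N(0,1)$.

*Proof.* Cauchy's estimate on discs of radius one, applied to $\phi$ and to $1-\phi$, gives $|\phi^{(l)}|\le C\,l!\,\min(\phi,1-\phi)$ for $l\ge1$. Set

$$\psi_s=\sum_{j<J}\frac{(-s/2)^j}{j!}\phi^{(2j)},\qquad \psi=\psi_{\tau^2}.$$

The term of $\psi$ with index $j\ge1$ has absolute value at most $Cc_0^j\min(\phi,1-\phi)$. Hence $0\le\psi\le1$ for small $c_0$. By the heat equation, the $s$-derivative of $\mathbb E\psi_s(u+\sqrt s\,\xi)$ telescopes to

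$$\frac{(-s/2)^{J-1}}{2(J-1)!}\,\mathbb E\phi^{(2J)}(u+\sqrt s\,\xi).$$

Its integral over $[0,\tau^2]$ is at most $Cc_0^J\le CD^{-2}$ in absolute value, and $\psi_0=\phi$. ∎

From now on, $\tau^2=1$ for squared loss and $\tau^2=c_0/J$ for cross-entropy. For a block of Gaussian features, its *signal measure* assigns to each covariance eigenvalue the label variance explained by the corresponding eigenspace.

**Lemma A.4 (A hidden feature).** Fix $a>0$ and $\kappa\in(0,1/2)$, and let $n$ be as in Theorem 6.3. There is a block of centered Gaussian features, with deterministic eigenvalues $\lambda_i\le Ci^{-\alpha}$, and there are two random choices of eigenbasis and signal, called *on* and *off*, with these properties.

1. The laws of $n$ examples in the on state with Gaussian noise variance $\tau^2$, and in the off state with noise variance $\tau^2+a\varepsilon$, are $o(1)$ apart in total variation.
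2. The signal measures are $a\varepsilon\,\delta_{1/T}+\nu_{\rm on}$ and $\nu_{\rm off}$. Each $\nu$ has mass at most $18a\varepsilon$, and $T\lambda\to\infty$ uniformly on its support.
3. For fixed $u>0$, we have $\sum_i\min\big((uT\lambda_i)^2,\sqrt{uT\lambda_i}\big)\le(\kappa u^{1/\alpha}+o(1))\,d$.

*Proof. Case $\beta\ge1/3$.* Take $h=\lceil\kappa d\rceil$ independent features of variance $1/T$. In the off state there is no signal. In the on state, each standardized feature has coefficient $\pm\sqrt{a\varepsilon/h}$, with independent uniform signs. Properties 2 and 3 are immediate, with $\nu=0$.

In both states, the features and the label have the same marginal laws. Let $\varrho,\varrho'$ be the feature–label correlation vectors for two independent draws of the signs. Under the off state, a Gaussian integral shows that the product of the two one-example likelihood ratios has mean $(1-\langle\varrho,\varrho'\rangle)^{-1}$. Hence, for large $D$,

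$$1+\chi^2=\mathbb E(1-\langle\varrho,\varrho'\rangle)^{-n}\le\mathbb E\,e^{2n|\langle\varrho,\varrho'\rangle|}.$$

The variable $n\langle\varrho,\varrho'\rangle$ is sub-Gaussian with scale at most $na\varepsilon/(\tau^2\sqrt h)$. This scale tends to zero by the assumption on $n$, so $\chi^2\to0$.

*Case $\beta<1/3$.* We may assume that $n=\lfloor d/\log^2D\rfloor$. Put

$$h=C_1n,\qquad k=\lceil3\log n\rceil,\qquad \bar\lambda=h^{-\alpha},\qquad x_*=1/(T\bar\lambda).$$

Then $T\bar\lambda/k^2\asymp(\log D)^{2\alpha-2}\to\infty$, so $x_*<k^{-2}$ for large $D$.

Let $x_0,\dots,x_k$ be the extreme points of the degree-$k$ Chebyshev polynomial on $[k^{-2},1]$, with Lagrange basis $l_j$. For $0\le x<k^{-2}$, the values $l_j(x)$ alternate in sign. Therefore $\sum_j|l_j(x)|$ equals the absolute value of that Chebyshev polynomial at $x$, which is at most $(\frac{k+1}{k-1})^k\le9$. With $c_j=l_j(x_*)-l_j(0)$, the measures

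$$p^1=a\varepsilon\Big(\delta_{x_*}+\sum_jc_j^-\delta_{x_j}\Big),\qquad p^0=a\varepsilon\Big(\delta_0+\sum_jc_j^+\delta_{x_j}\Big)$$

have equal moments up to order $k$.

Take $h$ features of variance $\bar\lambda$ without signal. For each nonzero node $x$, add two features of variance $\bar\lambda x$. The first carries signal variance $p^1(\{x\})$ when on and $p^0(\{x\})$ when off. The second carries none. The atom of $p^0$ at zero is the extra label noise.

Rotate the block by a uniformly random orthogonal matrix. The conditional law of the rotated features then depends only on their $n\times n$ Gram matrix, in the same way in both states. That Gram matrix is $\bar\lambda K$, so Lemma A.2 gives property 1. Property 2 holds by construction. For property 3, the sum is at most $2h\sqrt{uT\bar\lambda}=2\sqrt u\,h^{1-\alpha/2}d^{\alpha/2}=o(d)$. ∎

**The two hypotheses.** The features form two independent layers.

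- Layer 1 has $D$ features with variances $\kappa i^{-\alpha}$ and no signal.
- Layer 2 has $D$ features with variances $i^{-\alpha}$ and signal variances $i^{-1-\alpha\omega}$.

Append to each layer an independent copy of the block from Lemma A.4. Under hypothesis $j\in\{1,2\}$, the block in layer $j$ is on and the other is off. The noise variance is $\tau^2$. The second optimizer is $P=\operatorname{diag}(I,\kappa^2I)$, with one entry for each layer.

Adding independent features and their contributions to the label cannot increase total variation. Each hypothesis is therefore $o(1)$-close to the model with both blocks off and noise variance $\tau^2+a\varepsilon$. So the two hypotheses are $o(1)$-close to each other.

For cross-entropy, replace each label $y$ by a Bernoulli variable with mean $\psi(y)$. By Lemma A.3, this produces the logistic model with the same $\theta^*$, up to total variation $CnD^{-2}$. The two logistic hypotheses are thus $o(1)$-close as well.

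**Admissibility.** Let $\Sigma$ be the feature covariance. Gaussian integration by parts gives

$$H=h_0\Sigma+h_2\,\Sigma\theta^*\theta^{*\top}\Sigma,\qquad h_0=\mathbb E\Psi''(X\theta^*),\quad h_2=\mathbb E\Psi''''(X\theta^*).$$

The variance of $X\theta^*$ is at most $\sum_ii^{-1-\alpha\omega}+o(1)$. Hence $c\Sigma\preceq H\preceq\Sigma$ and $c\le h_0\le1$ for large $D$, with $c$ independent of $a$ and $\kappa$. This gives (3). The eigenvalues and signal measure of $\Sigma$ satisfy (4), by construction and Lemma A.4. By the remark after (13), both optimizers are admissible, with $\Lambda$ depending on $a$ and $\kappa$.

**The losses.** In the coordinates of a run, let $M_0$ be the part of $M$ that comes from $h_0\Sigma$. The difference $M-M_0$ is a bounded multiple of $M_0\theta^*\theta^{*\top}M_0$. Applying (13) to $M_0$ gives

$$|(I+M_0)^{-1/2}(M-M_0)e^{-sM_0}\theta^*|=O(\varepsilon s^{-\omega}).$$

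By Lemma A.1, $\|(e^{-M}-e^{-M_0})\theta^*\|_{M_0}=O(\varepsilon\log D)=o(\sqrt\varepsilon)$. So the bias can be computed from $M_0$, up to constant factors and $o(\varepsilon)$.

For the variance we use (16). The eigenvalues of $M$ and $M_0$ are comparable, which gives the upper bound. A rank-one perturbation changes the number of eigenvalues in $[1,2]$ by at most two, which gives the lower bound. With $u=h_0t/T$, properties 2 and 3 of Lemma A.4 now yield

$$c\big(ae^{-2pu}+(qu)^{1/\alpha}\big)-o(1)\ \le\ \frac{\mathcal R}{\varepsilon}\ \le\ C\big(ae^{-2pu}+(qu)^{1/\alpha}+(\kappa^2u)^{-\omega}\big)+o(1).$$

The constants $c,C$ do not depend on $a$, $\kappa$ or $u$. The pair $(p,q)$ is as follows.

| Optimizer | Hypothesis 1 | Hypothesis 2 |
|---|---|---|
| $P=I$ | $(1,1)$ | $(1,1)$ |
| $P=\operatorname{diag}(I,\kappa^2I)$ | $(1,\kappa)$ | $(\kappa^2,\kappa)$ |

If $pu\le\frac14\log a$, the first term is at least $\sqrt a$. Otherwise the second term is at least $(q\log a/(4p))^{1/\alpha}$. A sweep with $i_1\ge i_0(a,\kappa)$ contains a value with $pu\in[\log a,2\log a]$. For $a$ large in terms of $\kappa$, it follows that

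$$\min_{\text{sweep}}\mathcal R\ \asymp\ \varepsilon\,\Big(\frac{q\log a}{p}\Big)^{1/\alpha},$$

with constants independent of $a$ and $\kappa$.

The tuned value of $\mathcal R$ for the second optimizer, divided by that for SGD, is thus at most $C\kappa^{1/\alpha}$ under hypothesis 1. Under hypothesis 2 it is at least $c\kappa^{-1/\alpha}$. Choose $\kappa$ so that these bounds are below $1/(2R)$ and above $2R$, respectively. By Theorem 6.1, the realized best excess losses then differ by a factor of at least $R$, with probability tending to one.

The better optimizer differs between the hypotheses, while the laws of the pilot are $o(1)$ apart. Averaged over the two hypotheses, every rule therefore errs with probability at least $1/2-o(1)$. Some problem in the mixture attains this bound, which proves Theorem 6.3. ∎

**Proof of Proposition 4.1.** Take one squared-loss problem from each hypothesis. For either optimizer, the two problems have the same eigenvalues, and their measures $\sigma$ differ by $O(D^{-\beta})$ in total variation. At a budget $D'=o(D)$, the two values of $\mathcal R$ therefore differ by $O(D^{-\beta})=o(D'^{-\beta})$. Theorem 6.1, applied at budget $D'$, completes the proof. ∎
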